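# A short convergence proof for a double inertial subgradient extragradient method under weak lower semicontinuity, and a counterexample without it

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Zheng and Wang state that their double inertial subgradient extragradient method converges strongly to the least-norm Minty solution $x^*$ of a variational inequality. They assume that Minty solutions exist, that a paramonotonicity-type condition holds, and that the mapping $F$ is Lipschitz and "sequentially weakly continuous", a term they do not define. We give a short proof that needs no preliminary boundedness argument, no lemma on real sequences and no split into monotone and non-monotone cases. In place of weak continuity it uses only sequential weak lower semicontinuity of $y\mapsto\langle F(y),y-x^*\rangle$. This gives the whole theorem in finite dimensions, and in every Hilbert space if the continuity is read as weak-to-strong. Under the usual weak-to-weak reading the theorem is false, as we show with an affine mapping.

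**Keywords:** variational inequality; subgradient extragradient method; strong convergence; inertial method; counterexample

**Mathematics Subject Classification:** 47J20, 47J25, 65K15

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F$ maps $H$ into itself. The variational inequality problem asks for $z\in C$ with
$$\langle F(z),y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $\mathcal S$ for its solution set and
$$\Omega=\{z\in C:\langle F(y),y-z\rangle\ge0\ \text{ for all }y\in C\}$$
for the closed convex set of Minty solutions.

Korpelevich's extragradient method [1] projects onto $C$ twice per step. Censor, Gibali and Reich [2] replaced the second projection by one onto a half-space:
$$\begin{cases}y_n=P_C(x_n-\lambda F(x_n)),\\ T_n=\{z:\langle x_n-\lambda F(x_n)-y_n,z-y_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(x_n-\lambda F(y_n)).\end{cases}\tag{1.2}$$
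For monotone Lipschitz mappings, Kraikaew and Saejung [3] obtained strong convergence by combining (1.2) with Halpern's anchoring [4]. Zhu, Zheng and Wang [5] studied an anchored version with two inertial terms and adaptive step sizes, recalled below as Algorithm 3.1. Their Theorem 3.1 asserts strong convergence to $x^*=P_\Omega(0)$ under three conditions:

- **(A1)** $\Omega$ is nonempty.
- **(A2)** Every $y\in C$ with $\langle F(y),y-z\rangle=0$ for some $z\in\Omega$ belongs to $\Omega$.
- **(A3)** On $H$, the mapping $F$ is $L$-Lipschitz and sequentially weakly continuous.

The proof in [5] first shows that the iterates are bounded. It then expands the inertial terms to reach a recursion suited to Xu's lemma [6], and treats two cases with the help of Maingé's lemma [7]. We know of no other proof of this theorem. The shortest route we know for related theorems uses the sequence lemma of Saejung and Yotkaew [8] or of He and Yang [9]; see also [10, Lemma 3.1]. That route still needs boundedness and the recursion, and it moves the case distinction into the lemma.

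There is also a gap in [5]. The limit taken in its inequality (3.27) involves $\langle F(t_{n_k}),y_{n_k}\rangle$, where $y_{n_k}$ converges weakly. The step is valid if $F(t_{n_k})$ converges in norm, but weak convergence is not enough. Singh and Chandok [11], following Liu and Yang [12], impose a separate hypothesis on $\langle F(x_n),x_n\rangle$ at the corresponding point for another method.

This paper has two results.

1. Theorem 3.1 proves strong convergence under (A1), (A2), Lipschitz continuity, and sequential weak lower semicontinuity of $\langle F(\cdot),\cdot-x^*\rangle$ on $C$. It allows all the parameters and both step-size rules of [5]. It contains the theorem of [5] when $\dim H<\infty$ or when (A3) means weak-to-strong continuity.
2. Theorem 4.1 shows that the theorem of [5] is false when (A3) means weak-to-weak continuity. Under that reading, some further hypothesis is unavoidable.

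The whole convergence proof is Lemma 3.1 and Theorem 3.1, and it is independent of Section 4. Several ingredients are known. Lemma 3.1 is the standard estimate for (1.2) from [2], with a step-size argument as in [5, 13]. Keeping the term $\langle F(y_n),y_n-x^*\rangle$ to identify weak limits is familiar for paramonotone mappings [14]. Treating small inertial terms as errors is a common device, and examining only the indices where descent fails is in the spirit of [7–9].

The simplification comes from expanding $\|x_n-x^*\|^2$ around the extrapolated point $t_n$. At the indices where descent fails, the resulting inequality alone gives boundedness, vanishing residuals and a contradiction.

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$.

**Definition 2.1.** The mapping $F$ is

(i) *weak-to-weak continuous* if $z_j\rightharpoonup z$ implies $F(z_j)\rightharpoonup F(z)$;

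(ii) *weak-to-strong continuous* if $z_j\rightharpoonup z$ implies $F(z_j)\to F(z)$;

(iii) *quasimonotone on $C$* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$ for $x,y\in C$.

We use three textbook facts [15]. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed. The metric projection $P_E(x)$ onto a nonempty closed convex set $E$ is the unique point of $E$ satisfying
$$\langle x-P_E(x),z-P_E(x)\rangle\le0,\quad\forall z\in E.\tag{2.1}$$

## 3. Main result

Assume (A1), and put
$$x^*=P_\Omega(0),\qquad G(y)=\langle F(y),y-x^*\rangle .$$
Since $x^*\in\Omega$, we have $G\ge0$ on $C$. We replace (A3) by the following condition.

- **(A3′)** $F$ is $L$-Lipschitz on $H$, and $G(y)\le\liminf_j G(z_j)$ whenever $z_j\in C$ and $z_j\rightharpoonup y$.

If $F$ is weak-to-strong continuous, then $z_j\rightharpoonup y$ gives $G(z_j)\to G(y)$. Thus (A3) implies (A3′) under the weak-to-strong reading, and under either reading when $\dim H<\infty$.

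**Algorithm 3.1** (Zhu, Zheng and Wang [5]).

**Initialization.** Take $x_{-1},x_0,x_1\in H$, numbers $\alpha,\gamma\in(0,1)$ and $\theta_1,\theta_2,\lambda_1>0$, and sequences $\alpha_n\in[\alpha,1]$, $\psi_n\in(0,1)$, $\epsilon_{1,n},\epsilon_{2,n}>0$ with
$$\psi_n\to0,\qquad\sum_n\psi_n=\infty,\qquad\epsilon_{i,n}/\psi_n\to0\quad(i=1,2).$$

**Step 1.** With the convention $\epsilon_{i,n}/0=\infty$, let $\theta_{i,n}=\min\{\theta_i,\ \epsilon_{i,n}/\|x_{n-i+1}-x_{n-i}\|\}$, and set
$$w_n=x_n+\theta_{1,n}(x_n-x_{n-1})+\theta_{2,n}(x_{n-1}-x_{n-2}),\qquad t_n=\psi_n(1-\alpha_n)x_n+(1-\psi_n)w_n.$$

**Step 2.** Set $y_n=P_C(t_n-\lambda_nF(t_n))$.

**Step 3.** Set $x_{n+1}=P_{T_n}(t_n-\lambda_nF(y_n))$, with $T_n=\{z:\langle t_n-\lambda_nF(t_n)-y_n,z-y_n\rangle\le0\}$.

**Step 4.** Keep $\lambda_{n+1}=\lambda_n$ if $\lambda_n\|F(t_n)-F(y_n)\|\le\gamma\|t_n-y_n\|$. Otherwise reduce the step size by one of the rules
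$$\lambda_{n+1}=\frac{\gamma\|t_n-y_n\|}{\|F(t_n)-F(y_n)\|}\qquad\text{or}\qquad\lambda_{n+1}=\gamma\lambda_n.$$

**Remark 3.1.** In [5] the method stops if $y_n=t_n$. In that event $t_n\in\mathcal S$, so $G(t_n)=0$, and (A2) gives $t_n\in\Omega$. We consider infinite runs and never need $y_n\ne t_n$.

**Lemma 3.1.** *Assume (A1), let $F$ be $L$-Lipschitz, and put $r_n=\|t_n-y_n\|^2+G(y_n)\ge0$. There is $c>0$ such that, for all large $n$,*
$$\|x_{n+1}-x^*\|^2\le\|t_n-x^*\|^2-c\,r_n.\tag{3.1}$$

*Proof.* A reduction in Step 4 occurs only if $\lambda_n>\gamma/L$, and it leaves $\lambda_{n+1}\ge\gamma^2/L$. Hence $\lambda_n$ decreases to some $\lambda>0$, and $\lambda_{n+1}/\lambda_n\to1$. In particular, the second rule acts only finitely often. Under either rule, therefore, $\lambda_{n+1}\|F(t_n)-F(y_n)\|\le\gamma\|t_n-y_n\|$ for large $n$. Fixing $q\in(\gamma,1)$, we get
$$\lambda_n\|F(t_n)-F(y_n)\|\le q\|t_n-y_n\|\quad\text{for large }n.$$

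For such $n$ write $t,y,x$ for $t_n,y_n,x_{n+1}$. Expanding the inner products gives
$$\|x-x^*\|^2=\|t-x^*\|^2-\|t-y\|^2-\|x-y\|^2+2\langle t-x,x^*-x\rangle+2\langle t-y,x-y\rangle.$$
By (2.1), $x^*\in C\subset T_n$. Apply (2.1) for $T_n$ to the first inner product, and $x\in T_n$ to the second. The last two terms together are then at most
$$\begin{aligned}2\lambda_n\langle F(y),x^*-x\rangle+2\lambda_n\langle F(t),x-y\rangle&=2\lambda_n\langle F(t)-F(y),x-y\rangle-2\lambda_nG(y)\\&\le q^2\|t-y\|^2+\|x-y\|^2-2\lambda G(y).\end{aligned}$$
So (3.1) holds with $c=\min\{1-q^2,2\lambda\}$. □

**Theorem 3.1.** *Under (A1), (A2) and (A3′), the iterates $x_n$ of Algorithm 3.1 converge in norm to $x^*$. In particular, this holds under (A1)–(A3) if $F$ is weak-to-strong continuous or $\dim H<\infty$.*

*Proof.* With $\beta_n=\alpha_n\psi_n$ and $\delta_n=(1-\psi_n)(w_n-x_n)/\beta_n$, Step 1 gives
$$t_n=(1-\beta_n)x_n+\beta_n\delta_n,\qquad\|\delta_n\|\le\frac{\epsilon_{1,n}+\epsilon_{2,n}}{\alpha_n\psi_n}\to0.\tag{3.2}$$
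Thus $x_n=t_n+b_n(t_n-\delta_n)$, where $b_n=\beta_n/(1-\beta_n)$ satisfies $b_n\to0$ and $\sum b_n=\infty$. Put $a_n=\|x_n-x^*\|^2$ and
$$Q_n=\langle t_n-\delta_n,t_n-x^*\rangle=\|t_n-x^*\|^2+\langle x^*-\delta_n,t_n-x^*\rangle.\tag{3.3}$$
Expanding the square gives $a_n\ge\|t_n-x^*\|^2+2b_nQ_n$. By (3.1), for large $n$,
$$a_n-a_{n+1}\ge c\,r_n+2b_nQ_n.\tag{3.4}$$

Fix $\eta>0$. We claim that
$$a_{n+1}\le\max\{\eta,\ a_n-\eta b_n\}\quad\text{for all large }n.\tag{3.5}$$
If not, (3.1) and (3.4) give a subsequence along which
$$\|t_n-x^*\|^2>\eta\qquad\text{and}\qquad0\le c\,r_n<b_n(\eta-2Q_n).$$
Along it $Q_n<\eta/2$, so $t_n$ is bounded by (3.3). Then $Q_n$ is bounded, and so $r_n\to0$.

Pass to a further subsequence with $t_n\rightharpoonup y$. Since $r_n\to0$, we have $y_n\rightharpoonup y\in C$ and $G(y_n)\to0$. Now (A3′) gives $G(y)=0$, and (A2) gives $y\in\Omega$. Hence $\langle x^*,y-x^*\rangle\ge0$ by (2.1), and (3.3) yields $\liminf Q_n\ge\eta$. This contradicts $Q_n<\eta/2$ and proves (3.5).

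If $a_n>\eta$ for all large $n$, then (3.5) gives $a_{n+1}\le a_n-\eta b_n$ for all large $n$, which is impossible because $\sum b_n=\infty$. So $a_n\le\eta$ at some index in the range of (3.5), and then at every later index. As $\eta$ was arbitrary, $a_n\to0$. □

**Remark 3.2.** Condition (A2) and the semicontinuity of $G$ were used only for the following implication:
$$\text{if }y_n\rightharpoonup y\text{ and }r_n\to0\text{ along a subsequence, then }y\in\Omega.\tag{3.6}$$
Conversely, if $x_n\to x^*$, then $t_n\to x^*$ by (3.2), so any such $y$ equals $x^*$. For a Lipschitz mapping satisfying (A1), a run therefore converges to $x^*$ exactly when (3.6) holds.

**Remark 3.3.** The same proof covers two variants. Assume (A1), (A3) and $\mathcal S\subset\Omega$. This inclusion follows from (A2), and also from pseudomonotonicity; compare [5, Remark 3.5]. Then $x_n\to x^*$ if $F$ is either weak-to-strong continuous, or weak-to-weak continuous and quasimonotone on $C$.

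It suffices to show that $y\in\mathcal S$ in (3.6). By (2.1), Lipschitz continuity and $\lambda_n\ge\lambda$,
$$\liminf\langle F(y_n),v-y_n\rangle\ge0,\quad\forall v\in C.$$
This settles the first variant. For the second, suppose $\langle F(y),v-y\rangle<0$ for some $v\in C$, and put $v_\tau=y+\tau(v-y)$ with $0<\tau<1$. Far enough along the subsequence,
$$\langle F(y_n),v_\tau-y_n\rangle=\langle F(y_n),v-y_n\rangle-(1-\tau)\langle F(y_n),v-y\rangle>0,$$
so $\langle F(v_\tau),v_\tau-y_n\rangle\ge0$. In the limit, $\langle F(v_\tau),v-y\rangle\ge0$. Letting $\tau\to0$ gives a contradiction.

## 4. A counterexample

We now show that weak-to-weak continuity alone cannot replace the semicontinuity in (A3′).

**Example 4.1.** Let $H=\mathbb R\times\ell^2$ and $\psi_n=1/(n+9)$ for $n\ge-1$. Define $K$ on $\ell^2$ by $(Ku)_k=\psi_ku_k$ for $k\ge1$. Put
$$C_0=\{(s,u):\|u\|\le s\},\qquad A(s,u)=(s,\,Ku-u),\qquad p=(-1,0),$$
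$$C=p+C_0,\qquad F(x)=A(x-p).$$
Run Algorithm 3.1 with these $\psi_n$ and with
$$\alpha_n=1,\quad\gamma=\lambda_1=\tfrac12,\quad\theta_1=\theta_2=\tfrac1{36},\quad\epsilon_{i,n}=\psi_n^2,\quad x_{-1}=x_0=x_1=(0,(\psi_k)_{k\ge1}).$$

The operator $A$ is linear of norm $1$. So $F$ is $1$-Lipschitz and weak-to-weak continuous, and $\lambda_n\equiv\frac12$ under either rule. For $z=(s,u)\in C_0\setminus\{0\}$,
$$\langle Az,z\rangle=s^2-\|u\|^2+\langle Ku,u\rangle>0.$$
Hence $p\in\Omega$, and $p\in\mathcal S$ because $F(p)=0$. The test points $p$ and $p+z/2$ exclude $p+z$ from $\mathcal S$ and from $\Omega$, respectively. Thus $\mathcal S=\Omega=\{p\}$, and (A1) and (A2) hold with $x^*=p$.

**From now on all points are translated by $-p$.** The problem data become $C_0$ and $A$, the solution becomes $0$, and Step 1 becomes $t_n=\psi_n(1,0)+(1-\psi_n)w_n$. Put
$$W=I-K/3,\qquad W_k=1-\psi_k/3,\qquad D=\{(s,u):\|Wu\|\le s\}.$$
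The set $D$ is a convex cone containing $C_0$. The next lemma shows that a step can reduce $s$ only by enlarging the distant coordinates of $u$.

**Lemma 4.1.** *Let $t=(s,u)\in D$ with $s>0$, and let $(s^+,u^+)$ be obtained from $t$ by Steps 2 and 3 with step size $\frac12$. Then $(s^+,u^+)\in D$, and there is $d\in[0,\frac12]$ such that*
$$s^+\ge(1-d)s,\qquad u_k^+\ge e^{d/2}(1-\psi_k)u_k\quad\text{whenever }u_k\ge0.\tag{4.1}$$

*Proof.* Let $y=(\sigma,v)$ be the projection of $t-\frac12At=(\frac s2,\frac32Wu)$ onto $C_0$. Since $s>0$, (2.1) excludes $y=0$, so $\sigma>0$. Put $g=(-\sigma,v)$. If $y$ is a boundary point of $C_0$, the outward normals there are the nonnegative multiples of $g$. Hence $t-\frac12At-y=\mu g$ with $\mu\ge0$, and $\|v\|=\sigma$ if $\mu>0$. In coordinates,
$$s=2(1-\mu)\sigma,\qquad Wu=mv,\qquad\text{where }m=\tfrac23(1+\mu).$$
If $\mu>0$, then $m\sigma=\|Wu\|\le s$ forces $\mu\le\frac12$. So in all cases $\sigma\le s$, $\frac23\le m\le1$, and
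$$v_k=\rho_ku_k,\qquad\text{where }\rho_k=W_k/m\in[\tfrac23,\tfrac32].$$

Step 3 projects onto $T=\{z:\mu\langle g,z-y\rangle\le0\}$. It returns $t-\frac12Ay-\nu g$, where $\nu\ge0$ is the least number that puts this point in $T$. Set $d=\frac12-\nu$. Since $Ay+g=(0,Kv)$,
$$s^+=s-d\sigma,\qquad u^+=u-\tfrac12Kv+dv.\tag{4.2}$$
We check that $d\ge0$ and $(s^+,u^+)\in D$.

*Case $\mu=0$.* Here $d=\frac12$ and $\sigma=s/2$, and
$$\|Wu^+\|\le(\tfrac23+\tfrac12)\|v\|\le\tfrac7{12}s\le\tfrac34s=s^+.$$

*Case $\mu>0$.* Since $0\le1-\psi_k\rho_k/2\le W_k$, we have $\|u-\frac12Kv\|\le\|Wu\|\le s$. The point corresponding to $\nu=\frac12$ thus lies in $C_0\subset T$. Hence $d\ge0$, and $s^+\ge s/2>0$.

Put $h=m+d\ge\frac23$. By (4.2), $u_k^+=h_kv_k$ with
$$h_k=h+\psi_k\Big(\frac1{3\rho_k}-\frac12\Big).$$
Therefore $|h_k-h|\le\psi_k/3$ and $h_k\ge\frac12$, which gives
$$(h_k-h)^2\le\psi_k/12\le(1-W_k^2)h_k^2.$$
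Multiply by $v_k^2$ and sum over $k$. Membership of $(s^+,u^+)$ in $T$ means $\langle u^+,v\rangle\le\sigma s^+$, so
$$\|Wu^+\|^2\le\|u^+\|^2-\|u^+-hv\|^2\le2h\sigma s^+-h^2\sigma^2\le(s^+)^2.$$

In both cases, (4.2) and $\sigma\le s$ give $s^+\ge(1-d)s$. Also $u_k^+=(1+\rho_kd-\rho_k\psi_k/2)u_k$, and for $0\le d\le\frac12$,
$$1+\rho_kd-\rho_k\psi_k/2\ge(1+\tfrac23d)(1-\psi_k)\ge e^{d/2}(1-\psi_k).\qquad\square$$

**Theorem 4.1.** *Example 4.1 satisfies (A1), (A2) and the weak-to-weak form of (A3). Under either step-size rule, the algorithm never stops, and its iterates do not converge to the unique solution, even weakly.*

*Proof.* Let $s_n$ and $\tau_n$ be the first coordinates of the translated points $x_n$ and $t_n$. By (3.2),
$$t_n=(1-\psi_n)x_n+\psi_n\big((1,0)+\delta_n\big),\qquad\|\delta_n\|\le2\psi_n\le\tfrac15.$$
Both $x_1$ and $(1,0)+\delta_n$ lie in $C_0\subset D$. By induction, convexity of $D$ and Lemma 4.1 give $x_n,t_n\in D$ and
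$$\tau_n\ge(1-\psi_n)s_n+\psi_n/2>0.\tag{4.3}$$
In particular $t_n$ is not the solution, so $y_n\ne t_n$. Let $d_n$ be the number that Lemma 4.1 provides at step $n$.

Fix $k\ge1$, and let $\xi_n$ be the $k$th coordinate of the $\ell^2$ part of $x_n$. Thus $\xi_{-1}=\xi_0=\xi_1=\psi_k$. We show by induction that
$$\xi_{n+1}\ge e^{d_n/2}(1-\psi_n)^3\xi_n>0,\qquad1\le n\le k.\tag{4.4}$$
For $j\in\{n-2,n-1\}$, the induction hypothesis or the initial values give $\xi_{j+1}\ge(1-3\psi_j)\xi_j\ge\xi_j/2>0$. As $\psi_j\le2\psi_n$, it follows that
$$\xi_n-\xi_{n-1}\ge-12\psi_n\xi_n,\qquad\xi_{n-1}-\xi_{n-2}\ge-24\psi_n\xi_n.$$
Since $0<\theta_{i,n}\le\frac1{36}$, the corresponding coordinate of $w_n$ is at least $(1-\psi_n)\xi_n$, and that of $t_n$ is at least $(1-\psi_n)^2\xi_n$. Now (4.1) and $\psi_k\le\psi_n$ give (4.4).

Because $\prod_{n=1}^k(1-\psi_n)=9\psi_k$, iterating (4.4) yields
$$\|x_{k+1}\|\ge(k+9)^{-4}\exp\Big(\frac12\sum_{n=1}^kd_n\Big),\qquad k\ge1.\tag{4.5}$$

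Suppose that $x_n\rightharpoonup0$. Then $x_n$ is bounded, $s_n\to0$ and $\tau_n\to0$. For large $n$ we have $s_n\le\frac14$ and $\tau_n\le\frac1{40}$, so (4.1) and (4.3) give
$$\frac{d_n}{40}\ge d_n\tau_n\ge\tau_n-s_{n+1}\ge s_n-s_{n+1}+\frac{\psi_n}4.$$
Summing, $\sum_{n\le k}d_n\ge10\log k-O(1)$. By (4.5), $\|x_{k+1}\|\to\infty$, which contradicts boundedness. □

**Remark 4.1.** The failure of (A3′) can be seen directly. If $\mathbf e_k$ are the unit vectors of $\ell^2$, then $(1,\mathbf e_k)\in C_0$ and $(1,\mathbf e_k)\rightharpoonup(1,0)$. However, $G(1,\mathbf e_k)=\psi_k\to0$ while $G(1,0)=1$.

## 5. Conclusions

Under (A1), (A2) and (A3′), strong convergence of the method of [5] follows from the standard one-step estimate (3.1) and the single inequality (3.4). This proves [5, Theorem 3.1] for weak-to-strong continuous mappings and for all finite-dimensional problems, which include every example in [5]. With weak-to-weak continuity the statement remains true for quasimonotone mappings, but Example 4.1 shows that it is false in general.
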